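# Near Optimality of Quantized Policies without Ergodicity: A Criterion for Weakly Continuous MDPs, and POMDPs with Finitely Many Support Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi, Yüksel and Linder proved that, under drift and minorization conditions, finite-action models approach the optimal average cost of a weakly continuous Markov decision process (MDP) with compact action space. We treat models whose optimal average cost may depend on the initial state. Assume that this function is bounded and continuous, and that a moment and tightness condition holds (it is automatic on compact state spaces). We give a criterion under which deterministic stationary quantized policies are near optimal, uniformly over long horizons. On compact state spaces the criterion is also necessary. It covers the earlier average cost theorem and a class of multichain models.

We then consider partially observed MDPs (POMDPs) with bounded costs, standard continuity and tightness conditions, and a hidden kernel with finitely many support types. If the quantizers respect these types, the finite-action average cost values converge for every prior. Here the policies may randomize and use memory. This includes all POMDPs with finitely many hidden states, compact action space, continuous costs and transitions, and an arbitrary uncontrolled observation channel. In both settings the normalized discounted values converge uniformly in the discount factor.

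**Keywords:** stochastic control, quantization, average cost, multichain models, partial observation

## 1. Introduction

This paper is about replacing the compact action space of an MDP by a finite set when the horizon is long and the optimal average cost may depend on the initial state.

Finite action sets are forced on a controller that reaches its actuator through a digital channel. They are also the first step in many planning and learning algorithms. For a fixed discount factor, continuity keeps the effect of rounding small. Over a long horizon the errors can accumulate, because a rounded action may carry a small risk of an irreversible transition at every step.

Saldi, Yüksel and Linder [1] proved convergence of the finite-action values for weakly continuous kernels. For the average cost [1, Theorem 4.2], they imposed drift and minorization conditions that make every stationary policy positive Harris recurrent. They left the average cost problem for POMDPs open, and suggested ergodicity of the belief process as a route to it. We ask what can be proved without ergodicity, and obtain the following.

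1. For weakly continuous MDPs with a moment and tightness condition and a bounded continuous optimal average cost, Theorem 4.1 gives a criterion for horizon-uniform near optimality of stationary quantizers. It is necessary and sufficient on compact state spaces. Theorem 4.2 verifies it when the optimal cost is constant, which includes [1, Theorem 4.2], and for a class of compact multichain models.
2. For POMDPs with bounded costs and standard continuity and tightness conditions, Theorem 5.1 proves convergence of the average cost values for every prior. Its structural hypothesis is that the null sets of the hidden transition law depend only on the cells of finite partitions of the state and action spaces. The quantizer must respect the action partition. For finitely many hidden states, such partitions always exist.
3. In both settings, the same finite action sets are near optimal for all discount factors at once.

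To our knowledge, earlier average cost quantization theorems on general spaces use hypotheses that remove the dependence on the initial state. These include minorization [1, 2, 3], Wasserstein contraction [3] and uniqueness of invariant measures [4]. For POMDPs, Demirci, Kara and Yüksel [5] obtain approximations from a contraction property of the filter. The recent accessibility condition of Hsu [6] also forces a constant optimal cost, and Yu and Bertsekas [7] assume constancy.

The closest work allowing a nonconstant value is that of Chatterjee, Saona and Ziliotto [8]. For finite state, action and observation sets, they prove near optimality of finite-memory strategies and a weak continuity property of the value in the transition function. We take from them the idea of restarting a controller from finitely many representative situations. With finitely many observations, our Corollary 5.1 is close in method to their work. To reach general spaces we label situations by an essential supremum, which quantization cannot increase, and we restart at random times.

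Applying the ergodic theorem to the pair of state and belief goes back to Venel and Ziliotto [9]. Describing long-run values through invariant measures follows Renault and Venel [10]. Taking a minimum of finitely many value iterates is a device from nonlinear Perron–Frobenius theory [11].

*Organization:* Section 2 formulates the problem and shows how quantization can fail. Section 3 treats uniformity in the discount factor. Section 4 contains the average cost criterion, and Section 5 the result for POMDPs. Section 6 discusses limitations.

## 2. Markov Decision Processes

The state space $Z$ is a Borel space and the action space $A$ is a compact metric space. The transition kernel is $\eta$ and the one-stage cost is $c\ge0$. Write $\eta u(z,a)=\int u(y)\,\eta(dy|z,a)$ and $\mu(u)=\int u\,d\mu$. Functions of $z$ are also regarded as functions of $(z,a)$, and $\|\cdot\|$ is the supremum norm.

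Let $\Phi$ be the set of randomized history-dependent policies. For $\varphi\in\Phi$ and $0\le\beta<1$, put

$$S_T(\varphi,z)=E_z^\varphi\sum_{t<T}c(z_t,a_t),\qquad V(\varphi,z)=\limsup_{T\to\infty}\frac{S_T(\varphi,z)}T,$$

$$J_\beta(\varphi,z)=(1-\beta)E_z^\varphi\sum_{t\ge0}\beta^tc(z_t,a_t)=(1-\beta)^2\sum_{T\ge1}\beta^{T-1}S_T(\varphi,z).\tag{1}$$

The discounted cost is thus normalized, and (1) gives $\limsup_{\beta\uparrow1}J_\beta\le V$. The infima over $\Phi$ are denoted by $V^*$ and $J^*_\beta$.

A probability measure $\mu$ on $Z\times A$ is *invariant* if $\mu(\eta v)=\mu(v)$ for all bounded continuous $v$ on $Z$. For functions $u_n$ on $Z$, set

$$\limsup_n{}^{*}\,u_n(z)=\inf_m\ \sup\{u_n(y):n\ge m,\ d(y,z)<1/m\}.$$

This is the largest value of $\limsup_n u_n(z_n)$ over sequences $z_n\to z$.

### 2.1. Problem Formulation

Fix finite $1/n$-nets $\Lambda_n\subset A$. They are *adapted* to a finite Borel partition $\{A_j\}$ of $A$ if $\Lambda_n\cap A_j$ is a $1/n$-net of $A_j$ for every $j$. Adapted nets exist because each $A_j$ is totally bounded. Let $Q_n:A\to\Lambda_n$ be a Borel map with $d(Q_na,a)\le1/n$. For adapted nets we choose it so that $Q_n(A_j)\subset A_j$.

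Let $\Phi_n$ be the policies with actions in $\Lambda_n$, and let $V_n^*$ and $J^*_{\beta,n}$ be the corresponding values. A *stationary quantizer* is a deterministic stationary policy given by a Borel map $Z\to\Lambda_n$.

**Definition 2.1.** A function $g$ is *attainable on* $K\subset Z$ if, for every $\varepsilon>0$, there are $n_0$, $C<\infty$ and policies $\varphi_n\in\Phi_n$ such that

$$S_T(\varphi_n,z)\le T\,(g(z)+\varepsilon)+C\qquad(z\in K,\ T\ge1,\ n\ge n_0).\tag{2}$$

We study the following horizon-uniform strengthening of problem (P) of [1].

**(U)** $V^*$ is attainable on every compact subset of $Z$ by stationary quantizers.

### 2.2. Constant versus Nonconstant Optimal Cost

When $V^*$ is not constant, even compactness and continuity in total variation do not make quantization work. In both examples below, $A=[0,1]$, the state $\dagger$ is isolated and absorbing, and the cost is $1$ at $\dagger$ and $0$ elsewhere.

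**Example 2.1.** Let $Z=[0,1]\cup\{\dagger\}$. From $z\in[0,1]$, the next state is $\dagger$ with probability $|a-z|/2$, and is uniform on $[0,1]$ otherwise. The policy $a=z$ is optimal, and $V^*=1_{\{\dagger\}}$ is continuous. With actions in $\Lambda_n$, each uniform draw is followed by absorption with probability at least $\frac12\int_0^1d(z,\Lambda_n)\,dz>0$. Hence $V_n^*\equiv1$ for every choice of nets.

If the absorption probability is changed to $a/2$, then $V_n^*=V^*$ when $0\in\Lambda_n$, and $V_n^*\equiv1$ otherwise. So the choice of nets can matter.

**Example 2.2.** Let $Z=\{1/k:k\ge2\}\cup\{0,\dagger\}$, with $0$ absorbing, and let $\theta_k$ be the fractional part of $k\sqrt2$. From $1/k$, the next state is $\dagger$ with probability $k^{-2}+|a-\theta_k|/k$, and is $1/(k+1)$ otherwise. The kernel is weakly continuous, and at each state all actions give equivalent transition laws.

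We have $V^*(1/2)=1-\prod_{k\ge2}(1-k^{-2})=1/2$. By equidistribution, $\sum_kd(\theta_k,\Lambda_n)/k=\infty$. Hence $V_n^*(1/2)=1$ for every choice of nets.

## 3. Near Optimality of Quantized Policies with Discounted Cost

The following assumption is used throughout this section.

**Assumption 3.1.**

- (a) The cost $c$ is continuous and $\eta$ is weakly continuous.
- (b) There are a continuous $w\ge1$ and constants $M,B$ such that $\eta w$ is continuous, $c\le Mw$, and $E_z^\varphi w(z_t)\le Bw(z)$ for all $z,\varphi,t$.
- (c) For every compact $K\subset Z$ and every sequence of closed sets $F_m\downarrow\emptyset$,
$$\lim_{m\to\infty}\ \sup_{z\in K,\ \varphi\in\Phi,\ t\ge0}E_z^\varphi\big[(w1_{F_m})(z_t)\big]=0.$$

Part (c) follows from tightness of the $w$-weighted laws of $z_t$, since a compact set misses $F_m$ for large $m$. If $Z$ is compact, (a) implies (b) and (c) with $w=1$. The setting of [1, Theorem 4.2] is also included, as we now check.

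**Lemma 3.1.** *Suppose that* (a) *holds, that $w\ge1$ and $\eta w$ are continuous, and that $c\le Mw$. Suppose also, as in* [1, Assumption 4.1]*, that*

$$\eta(\cdot|z,a)\ge\phi(z,a)\lambda(\cdot),\qquad \eta w\le\alpha w+\lambda(w)\phi,$$

*where $0<\alpha<1$, $\phi\ge0$ is continuous, and $\lambda$ is a probability measure with $\lambda(w)<\infty$. Then Assumption 3.1 holds.*

*Proof.* The positive kernel $\hat\eta=\eta-\phi\lambda$ is weakly continuous, and $\hat\eta w\le\alpha w$ is continuous. Let $u$ be upper semicontinuous (u.s.c.) with $0\le u\le w$. Since $w-u$ is nonnegative and lower semicontinuous, $\hat\eta u$ is u.s.c. So is $Pu:=\max_a\hat\eta u(\cdot,a)$.

As $\phi\le1$, we have $\eta u\le Pu+\lambda(u)$. By induction,

$$E_z^\varphi u(z_t)\le P^tu(z)+\sum_{k<t}\lambda(P^ku),\qquad P^ku\le\alpha^kw.\tag{3}$$

Taking $u=w$ gives (b). Now take $u_m=w1_{F_m}\downarrow0$. By dominated convergence, Dini's theorem and induction on $k$, we have $P^ku_m\downarrow0$ uniformly on compact sets for each $k$. The geometric bound in (3) then gives (c). ∎

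The result of this section converts attainability into convergence for all discount factors at once.

**Theorem 3.1.** *Suppose Assumption 3.1 holds and $V^*$ is bounded and u.s.c. If $V^*$ is attainable on a compact set $K$, then*

$$\sup_{z\in K}|V_n^*(z)-V^*(z)|\to0,\qquad \sup_{0\le\beta<1}\ \sup_{z\in K}|J^*_{\beta,n}(z)-J^*_\beta(z)|\to0.\tag{4}$$

We need three lemmas. The first is a form of Fatou's lemma for varying measures; compare [12].

**Lemma 3.2.** *If the $u_n$ are Borel, $|u_n|\le Cw$ and $(z_n,a_n)\to(z,a)$, then*

$$\limsup_n\eta u_n(z_n,a_n)\le\eta\big(\limsup_n{}^*u_n\big)(z,a).$$

*Proof.* Let $u^m$ be the u.s.c. envelope of $\sup_{n\ge m}u_n$. The function $Cw-u^m$ is nonnegative and lower semicontinuous, and $\eta w$ is continuous. Hence $\eta u^m$ is u.s.c., and the left side is at most $\eta u^m(z,a)$. Finally, $u^m\downarrow\limsup^*_nu_n$. ∎

Call a bounded u.s.c. function $u$ on $Z$ a *lower function* if $u\le\eta u$ on $Z\times A$ and $\mu(u)\le\mu(c)$ for every invariant $\mu$.

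**Lemma 3.3.** *Every lower function $u$ satisfies:*

- (i) *$E_z^\varphi u(z_t)\le V(\varphi,z)$ for all $z,\varphi,t$;*
- (ii) *$\limsup_{\beta\uparrow1}\sup_K(u-J_\beta^*)\le0$ for every compact $K$.*

*Proof.* Take $z^k\in K$, $\varphi^k\in\Phi$ and $\beta_k\uparrow1$, and put

$$\mu_k=(1-\beta_k)\sum_t\beta_k^t\,P_{z^k}^{\varphi^k}\big((z_t,a_t)\in\cdot\,\big).$$

Embed $Z$ as a Borel subset of a compact metric space $\hat Z$. Let $\mu$ be any subsequential weak limit of $\mu_k$ on $\hat Z\times A$.

For compact $D\subset\hat Z\setminus Z$, the sets $F_m=\{z\in Z:d(z,D)\le1/m\}$ decrease to $\emptyset$. Thus $\mu(D\times A)\le\sup_k\mu_k(F_m\times A)\to0$ by Assumption 3.1(c). By inner regularity $\mu(Z\times A)=1$, so the subsequence converges weakly on $Z\times A$.

The identity $\mu_k(v)=(1-\beta_k)v(z^k)+\beta_k\mu_k(\eta v)$ shows that $\mu$ is invariant. Along the subsequence,

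$$\limsup\mu_k(u)\le\mu(u)\le\mu(c)\le\liminf\mu_k(c).$$

Consequently, along the full sequence,

$$\limsup_k\big[\mu_k(u)-J_{\beta_k}(\varphi^k,z^k)\big]\le0.$$

Under every policy, $Eu(z_t)$ is nondecreasing in $t$. Hence $\mu_k(u)\ge u(z^k)$, which proves (ii). If $z^k=z$ and $\varphi^k=\varphi$, then $\mu_k(u)\to\sup_tE_z^\varphi u(z_t)$. Together with (1), this proves (i). ∎

**Lemma 3.4.** *If $V^*$ is bounded and u.s.c., then it is a lower function.*

*Proof.* We use the standard selection theorem for strategic measures (see [13]): for each probability measure $\xi$ on $Z$ and $\delta>0$, some policy $\varphi$ satisfies $V(\varphi,y)\le V^*(y)+\delta$ for $\xi$-almost every $y$.

Take $\xi=\eta(\cdot|z,a)$, play $a$, and continue with $\varphi$. Since $S_T/T\le MBw$, the reverse Fatou lemma gives $V^*(z)\le\eta V^*(z,a)+\delta$.

Next let $\mu(dz,da)=\nu(dz)\sigma(da|z)$ be invariant. We may assume $\mu(c)<\infty$. By the individual ergodic theorem for Markov kernels [14, Chapter 2], $S_T(\sigma,\cdot)/T$ converges $\nu$-almost everywhere to a function with integral $\mu(c)$. This limit is at least $V^*$. ∎

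*Proof of Theorem 3.1.* The first limit follows from (2) and $V_n^*\ge V^*$.

Fix $\varepsilon>0$. By (1), (2) and Lemmas 3.3 and 3.4, there is $\beta_0<1$ such that

$$J^*_\beta\le J^*_{\beta,n}\le V^*+\varepsilon+C(1-\beta)\le J^*_\beta+3\varepsilon\quad\text{on }K\qquad(n\ge n_0,\ \beta\ge\beta_0).$$

On $[0,\beta_0]$, the functions $\beta\mapsto J_\beta(\varphi,z)$, for $\varphi\in\Phi$ and $z\in K$, have a common Lipschitz constant. It therefore remains to treat a fixed $\beta$.

Truncation at horizon $T$ changes the discounted values by at most $\beta^TMBw$. The truncated values are continuous by dynamic programming and Lemma 3.2. Hence $J^*_\beta$ and $J^*_{\beta,n}$ are continuous and satisfy their Bellman equations.

Put $\bar J=\limsup_n^*J^*_{\beta,n}$, so that $0\le\bar J\le MBw$. Lemma 3.2, applied with $a_n=Q_na$, gives $\bar J\le(1-\beta)c+\beta\eta\bar J$ on $Z\times A$. Iterating under an arbitrary policy yields $\bar J\le J^*_\beta$. Since $J_\beta^*$ is continuous and $J^*_{\beta,n}\ge J_\beta^*$, the convergence is uniform on $K$. ∎

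## 4. Near Optimality of Quantized Policies with Average Cost

**Assumption 4.1.** Assumption 3.1 holds, and $V^*$ is bounded and continuous.

A *restriction* of $\Lambda_n$ is a Borel set $\Gamma_n\subset Z\times\Lambda_n$ with nonempty sections $\Gamma_n(z)$. It is *$\varepsilon$-conserving* if

$$E_z^\varphi V^*(z_t)\le V^*(z)+\varepsilon$$

for all $z$, all $t$, and all policies that always choose $a_s\in\Gamma_n(z_s)$. Its optimal $k$-stage costs are given by

$$v_n^0=0,\qquad v_n^{k+1}(z)=\min_{a\in\Gamma_n(z)}\big[c(z,a)+\eta v_n^k(z,a)\big].$$

Our criterion is the following.

**(C)** For every $\varepsilon>0$ there are $\varepsilon$-conserving restrictions $\Gamma_n$, defined for all large $n$, such that

$$\inf_{k\ge1}\frac1k\,\limsup_n{}^*\,v_n^k(z)\le V^*(z)+\varepsilon\qquad\text{for every }z\in Z.\tag{5}$$

The test (5) is local. It asks for just one good finite horizon at each state, and that horizon may depend on the state.

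**Theorem 4.1.** *Under Assumption 4.1,* (C) *implies* (U)*, and hence* (4) *for every compact $K$. If $Z$ is compact,* (C) *and* (U) *are equivalent.*

**Theorem 4.2.** *Under Assumption 4.1, condition* (C) *holds in each of the following cases.*

- (a) *$\eta V^*=V^*$ on $Z\times A$. In particular, this is so if $V^*$ is constant. The nets are arbitrary.*
- (b) *$Z$ is compact, an average cost optimal policy exists from each state, and the nets have the following property. Whenever*
$$\eta\big(\{y:V^*(y)=V^*(z)\}\,\big|\,z,a\big)=1\tag{6}$$
*and $z_n\to z$, there are $a_n\in\Lambda_n$ with $a_n\to a$ and $\eta V^*(z_n,a_n)=V^*(z_n)$ for all large $n$.*

Under the hypotheses of [1, Theorem 4.2], $V^*$ is constant by [1, Theorem 4.1]. Lemma 3.1 and part (a) therefore recover that theorem, with uniformity in the horizon and the discount factor added.

Part (b) places no requirement on actions under which the next value of $V^*$ is uncertain. For instance, suppose $V^*$ takes finitely many values, and the validity of (6) depends only on $V^*(z)$ and on the cell of a finite Borel partition that contains $a$. Then adapted nets have the required property, with $a_n=Q_na$. Example 2.1 shows that the requirement on the nets cannot be dropped.

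*Proof of Theorem 4.1.* Assume (C), and fix a compact $K$ and $\varepsilon>0$. For large $n$, define

$$L_nu(z)=\min_{a\in\Gamma_n(z)}\big[c(z,a)-V^*(z)-2\varepsilon+\eta u(z,a)\big],\qquad u_n^k=L_n^k0.$$

Since $V^*\le\eta V^*$ by Lemma 3.4, induction gives

$$-k(\|V^*\|+2\varepsilon)\le u_n^k\le v_n^k-k(V^*+2\varepsilon).$$

By (5), every $z$ therefore has some $k\ge1$ with $\limsup_n^*u_n^k(z)<0$. It follows that the closed sets

$$F_m=\operatorname{cl}\Big\{z:\min_{1\le k\le m}u_n^k(z)>0\text{ for some }n\ge m\Big\}$$

decrease to $\emptyset$. By Assumption 3.1(c), we can fix a large $m$ such that

$$M\,E_z^\varphi\big[(w1_{F_m})(z_t)\big]\le\varepsilon\qquad(z\in K,\ \varphi\in\Phi,\ t\ge0).$$

For $n\ge m$, put

$$h_n=\min_{0\le k<m}u_n^k,\qquad h_n'=\min_{1\le k\le m}u_n^k.$$

Then $-C\le h_n\le0$ with $C=m(\|V^*\|+2\varepsilon)$. Monotonicity of $L_n$ gives $L_nh_n\le h_n'$.

If $h_n'(z)\le0$, then $h_n'(z)\le h_n(z)$. If $h_n'(z)>0$, then $z\in F_m$, $h_n(z)=0$, and $h'_n(z)\le u_n^1(z)\le Mw(z)$. In both cases,

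$$L_nh_n\le h_n+Mw1_{F_m}.\tag{7}$$

Let $q_n(z)$ be the first minimizer in $L_nh_n(z)$, for a fixed ordering of $\Lambda_n$. This is a stationary quantizer obeying $\Gamma_n$. Summing (7) along its trajectory from $z\in K$ gives

$$S_T(q_n,z)\le\sum_{t<T}E_z^{q_n}V^*(z_t)+3\varepsilon T+C\le T(V^*(z)+4\varepsilon)+C.$$

This proves (U), and Theorem 3.1 gives (4).

Conversely, let $Z$ be compact and let stationary quantizers $q_n$ satisfy (2) with $g=V^*$ and $K=Z$. Put $\Gamma_n(z)=\{q_n(z)\}$. By Lemmas 3.3(i) and 3.4,

$$E_z^{q_n}V^*(z_t)\le V(q_n,z)\le V^*(z)+\varepsilon,$$

so $\Gamma_n$ is $\varepsilon$-conserving. Also $v_n^k\le k(V^*+\varepsilon)+C$. Since $V^*$ is continuous, (5) follows. ∎

*Proof of Theorem 4.2.* Let $\mathcal E=\{(z,a):\eta V^*(z,a)=V^*(z)\}$. In both cases, $V^*(z)$ is the infimum of $V(\varphi,z)$ over policies that stay in $\mathcal E$ almost surely. This is trivial in (a). In (b), an optimal policy satisfies $EV^*(z_t)\le V^*(z)$ by Lemma 3.3(i). Since $V^*\le\eta V^*$, it must stay in $\mathcal E$. In particular, the sections of $\mathcal E$ are nonempty.

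Fix $\varepsilon>0$. We construct $\varepsilon$-conserving restrictions with the following property:

$(*)$ If $(z,a)\in\mathcal E$ and $z_n\to z$, there are $a_n\to a$ with $a_n\in\Gamma_n(z_n)$ for all large $n$.

In case (a), take $\Gamma_n=Z\times\Lambda_n$. In case (b), put

$$\delta=\frac{\varepsilon}{1+\|V^*\|^2},\qquad g=V^*-\delta(V^*)^2,\qquad\Gamma_n=\{(z,a)\in Z\times\Lambda_n:\eta g(z,a)\le g(z)\}.$$

On $\mathcal E$, the continuous function $\eta g-g$ equals $-\delta$ times the variance of $V^*$ under $\eta(\cdot|z,a)$. If this variance is positive, $(*)$ holds with $a_n=Q_na$. If it is zero, then (6) holds. The hypothesis then supplies $a_n\in\Lambda_n$ with $a_n\to a$ and $(z_n,a_n)\in\mathcal E$, and these pairs belong to $\Gamma_n$. This proves $(*)$.

All sections of $\Gamma_n$ are nonempty for large $n$. Otherwise, compactness would give a convergent subsequence of states with empty sections, contradicting $(*)$. For any policy obeying $\Gamma_n$,

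$$EV^*(z_t)\le Eg(z_t)+\varepsilon\le g(z)+\varepsilon\le V^*(z)+\varepsilon.$$

Thus $\Gamma_n$ is $\varepsilon$-conserving.

Finally, put $\bar v^k=\limsup_n^*v_n^k$. By $(*)$ and Lemma 3.2, $\bar v^{k+1}\le c+\eta\bar v^k$ on $\mathcal E$. Hence $\bar v^k(z)\le S_k(\varphi,z)$ for every policy staying in $\mathcal E$, and (5) follows. ∎

## 5. Application to Partially Observed MDPs

We now give hypotheses on the primitive data alone. In this section, neither continuity of $V^*$ nor existence of an optimal policy is assumed.

The hidden state space $X$ is Polish and the observation space $Y$ is Borel. The dynamics are

$$x_{t+1}\sim p(\cdot|x_t,a_t),\qquad y_{t+1}\sim r(\cdot|x_{t+1}),$$

and the cost is $\tilde c(x_t,a_t)$. Policies may use the initial belief $z$ (the law of $x_0$), past actions and observations, and private randomization.

The belief MDP has state space $Z=\mathcal P(X)$ with the weak topology, and cost $c(z,a)=\int\tilde c(x,a)\,z(dx)$. Its kernel $\eta$ is induced by the filter $z_{t+1}=F(z_t,a_t,y_{t+1})$. We fix an everywhere defined Borel version of $F$. For each initial belief, the POMDP and the belief MDP generate the same sequences of expected one-stage costs [15, Chapter 10]. The same holds with actions restricted to $\Lambda_n$.

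**Assumption 5.1.**

- (a) The cost $\tilde c$ is continuous and bounded. We normalize it to take values in $[0,1]$.
- (b) *(Finitely many support types.)* There are finite Borel partitions $\{X_i\}$ of $X$ and $\{A_j\}$ of $A$ such that, for each $(i,j)$, the measures $p(\cdot|x,a)$ with $(x,a)\in X_i\times A_j$ are mutually absolutely continuous.
- (c) One of the following holds:
  - (c1) $p$ is weakly continuous, $r$ is continuous in total variation, and each $X_i$ is closed;
  - (c2) $p$ is continuous in total variation.
- (d) For every compact $D\subset X$, the laws of $x_t$, over all $x_0\in D$, all $t$ and all policies of the fully observed model, form a tight family.

The continuity requirements in (a) and (c1) are those of [1, Assumption 5.1]. Part (d) is automatic for compact $X$. Part (b) imposes no bounds on densities.

**Theorem 5.1.** *Suppose Assumption 5.1 holds and the nets are adapted to $\{A_j\}$.*

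- (i) *For every $z\in\mathcal P(X)$,*
$$V_n^*(z)\to V^*(z),\qquad\sup_{0\le\beta<1}|J^*_{\beta,n}(z)-J^*_\beta(z)|\to0.$$
- (ii) *Under* (c2)*, both limits are uniform on compact subsets of $\mathcal P(X)$.*
- (iii) *If $\{X_i\}$ has a single cell, then $V^*$ is constant and the belief MDP satisfies* (U)*.*

**Corollary 5.1.** *Let $X$ be finite, let $p$ and $\tilde c$ be continuous in the action, and let $r$ be arbitrary. Partition $A$ according to the zero pattern of the matrix $(p(x'|x,a))_{x,x'}$. For nets adapted to this partition,* (4) *holds with $K=\mathcal P(X)$.*

The corollary follows by taking singletons for the $X_i$. The nets do not depend on the cost, the channel or the prior.

The theorem also covers switching systems with state $x=(i,s)$, where $i$ is one of finitely many regimes and $s_{t+1}=f(x_t,a_t)+v_t\in\mathbb R^d$. Here $f$ is bounded and continuous, and the i.i.d. noise has a strictly positive density. The regime jumps independently of the noise, with continuous probabilities whose zero pattern does not depend on $s$. Regimes may be absorbing, and the channel is arbitrary.

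The second model in Example 2.1 shows that adaptedness cannot be dropped. Example 2.2, viewed as a POMDP with no observations, shows that the state partition cannot be allowed to be countable.

We prepare the proof with two observations.

*The belief MDP satisfies Assumption 3.1 with $w=1$.* Its cost is continuous. Its kernel is weakly continuous under (c1) by [16, Theorem 3.7], and under (c2) by [17, Theorem 2].

For the tightness condition, let $K\subset Z$ be compact. By Prohorov's theorem and (d), the laws of $x_t$, over all priors in $K$, all policies and all $t$, are tight. Choose compact $D_m\subset X$ with $P(x_t\notin D_m)\le\varepsilon4^{-m}$. By Markov's inequality, with probability at least $1-\varepsilon$ the belief $z_t$ lies in the compact set

$$\{z:z(D_m)\ge1-2^{-m}\text{ for all }m\ge1\}.$$

*For part* (i)*, we may assume that every $X_i$ is open and closed.* Under (c1) this is already so. Under (c2), give $X$ a finer Polish topology with the same Borel sets in which the cells are open and closed [18, Theorem 13.1]. This leaves the values unchanged and preserves (a), (b) and (c2).

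It also preserves (d). If $D$ is compact in the old topology, then $\{p(\cdot|x,a):x\in D,\ a\in A\}$ is compact in total variation, and hence tight in the new topology. So tightness of the laws of $x_t$ in the old topology gives tightness of the laws of $x_{t+1}$ in the new one.

We make this assumption in the three lemmas below. We also use Ranga Rao's theorem [19]: on a separable metric space, weak convergence of probability measures is uniform over each uniformly bounded equicontinuous family of test functions.

Fix an invariant measure $\mu(d\zeta,da)=\nu(d\zeta)\sigma(da|\zeta)$ of the belief MDP. Consider the Markov chain $(x_t,\zeta_t)$ given by

$$a_t\sim\sigma(\cdot|\zeta_t),\quad x_{t+1}\sim p(\cdot|x_t,a_t),\quad y_{t+1}\sim r(\cdot|x_{t+1}),\quad\zeta_{t+1}=F(\zeta_t,a_t,y_{t+1}).$$

Denote its law from $(x,\zeta)$ by $P_{x,\zeta}$. The variable $\zeta_t$ is the controller's memory, and need not be the true posterior.

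Let $P^n_{x,\zeta}$ be the law when the plant receives $Q_na_t$, while the memory is still updated with $a_t$. Let $G_N(x,\zeta)$ and $G_N^n(x,\zeta)$ be the expected $N$-stage costs in these two systems.

Fix an integer $k\ge1$ and define

$$\bar c(x,\zeta)=\int\tilde c(x,a)\,\sigma(da|\zeta),\qquad L=\limsup_{N\to\infty}\frac1N\sum_{t<N}\bar c(x_t,\zeta_t),$$

$$\ell(x,\zeta)=\min\big\{s\in\{0,\tfrac1k,\dots,1\}:P_{x,\zeta}(L\le s)=1\big\}.$$

The function $\ell$ is Borel and is defined at every point.

**Lemma 5.1.**

- (i) *For every $\zeta$, the function $\ell(\cdot,\zeta)$ is constant on each $X_i$.*
- (ii) *For all $n,x,\zeta$, the sequence $\ell(x_t,\zeta_t)$ is $P^n_{x,\zeta}$-almost surely nonincreasing.*
- (iii) *$\iint\ell(x,\zeta)\,\zeta(dx)\,\nu(d\zeta)\le\mu(c)+1/k$.*

*Proof.* Since $L$ is shift invariant, the Markov property shows that $\ell(x,\zeta)$ is the essential supremum of $\ell(x_1,\zeta_1)$ under $P_{x,\zeta}$. The law of $(a_0,x_1,y_1)$ is

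$$\sigma(da|\zeta)\,p(dx'|x,a)\,r(dy|x').$$

By Assumption 5.1(b), its null sets do not change when $x$ moves within its cell. Nor do they change when $p(\cdot|x,a)$ is replaced by $p(\cdot|x,Q_na)$. This proves (i), and proves (ii) for one step from every starting point. Iteration gives (ii).

For (iii), start the chain from $\hat\nu(dx,d\zeta)=\zeta(dx)\nu(d\zeta)$. Then $\zeta_1$ is the true posterior of $x_1$ and has law $\nu$, so the chain $\xi_t=(x_t,\zeta_t)$ is stationary. Birkhoff's theorem gives $EL=\mu(c)$.

Put $\gamma(\xi)=E_\xi L$. By martingale convergence, $\gamma(\xi_t)=E[L\,|\,\xi_0,\dots,\xi_t]\to L$ in $L^1$. By stationarity, $E|\gamma(\xi_t)-L|$ does not depend on $t$. Hence $L=\gamma(\xi_0)$ almost surely. It follows that $\ell\le\gamma+1/k$ holds $\hat\nu$-almost everywhere, which proves (iii). ∎

**Lemma 5.2.** *For each $N$, the family $\{G_N(\cdot,\zeta):\zeta\in Z\}$ is equicontinuous. Moreover, $G_N^n\to G_N$ uniformly on $D\times Z$ for every compact $D\subset X$.*

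*Proof.* We use induction, starting from $G_0=G_0^n=0$. Put

$$f_{\zeta,a}(x')=\int G_N\big(x',F(\zeta,a,y)\big)\,r(dy|x'),$$

$$\Psi_{\zeta,a}(x,a')=\tilde c(x,a')+\int f_{\zeta,a}(x')\,p(dx'|x,a').$$

The family $\{\Psi_{\zeta,a}\}$ is equicontinuous on $X\times A$. Under (c2), this holds because $0\le f_{\zeta,a}\le N$. Under (c1), the $f_{\zeta,a}$ are equicontinuous, and Ranga Rao's theorem applies. Since $A$ is compact and

$$G_{N+1}(x,\zeta)=\int\Psi_{\zeta,a}(x,a)\,\sigma(da|\zeta),$$

the first assertion follows for $N+1$.

Given $\varepsilon>0$, choose a compact $D'$ with $p(D'|x,a)\ge1-\varepsilon$ on $D\times A$. For $x\in D$,

$$|G^n_{N+1}(x,\zeta)-G_{N+1}(x,\zeta)|\le\sup_a|\Psi_{\zeta,a}(x,Q_na)-\Psi_{\zeta,a}(x,a)|+\sup_{D'\times Z}|G_N^n-G_N|+N\varepsilon.$$

The first two terms tend to zero uniformly on $D\times Z$. ∎

Let $\mathcal G$ be the set of continuous functions $g:Z\to[0,1]$ that are attainable on every compact subset of $Z$, using POMDP policies in Definition 2.1. This set does not depend on $\mu$ or $k$.

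**Lemma 5.3.** *For every $\zeta\in Z$, the function $z\mapsto\int\ell(x,\zeta)\,z(dx)$ belongs to $\mathcal G$.*

*Proof.* By Lemma 5.1(i), there are only finitely many distinct functions $\ell(\cdot,\zeta)$, and they are continuous. List them as $\ell_b=\ell(\cdot,\zeta^b)$, and let $\ell_{b_0}$ be the one in the statement.

Fix a compact $K\subset Z$ and $\varepsilon>0$. Choose a compact $D\subset X$ such that $P(x_t\notin D)\le\varepsilon$ for all $t$, all policies and all priors in $K$.

*Choice of block lengths.* The continuous functions

$$e_N(x)=\max_b\big(G_N(x,\zeta^b)/N-\ell_b(x)\big)^+$$

take values in $[0,1]$. They tend to zero pointwise by the reverse Fatou lemma, and hence weakly in $C(D)$. By Mazur's lemma, some finite convex combination satisfies $\sum_N\theta_Ne_N\le\varepsilon$ on $D$.

Put $\bar N=(\sum_N\theta_N/N)^{-1}$ and $\kappa_N=\bar N\theta_N/N$. Then $\kappa$ is a probability distribution with mean $\bar N$, supported on some finite set $\{1,\dots,N_*\}$. By Lemma 5.2, for all large $n$,

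$$\sum_N\kappa_NG_N^n(x,\zeta^b)\le\bar N\big(\ell_b(x)+2\varepsilon+1_{X\setminus D}(x)\big)\qquad\text{for all }x,b.\tag{8}$$

*The policy.* Draw independent block lengths with law $\kappa$, independently of everything else. Let $0=\tau_0<\tau_1<\cdots$ be the starting times of the blocks.

At time $\tau_m$, the controller resets its memory to $\zeta^{b_m}$. It then runs the quantized system $P^n$ until time $\tau_{m+1}$. If its memory at that time is $\zeta'$, it defines $b_{m+1}$ by $\ell_{b_{m+1}}=\ell(\cdot,\zeta')$.

This uses no knowledge of the hidden state, so it defines a policy $\pi_n$ with actions in $\Lambda_n$. A reset does not change $\ell$. By Lemma 5.1(ii), therefore,

$$\ell_{b_m}(x_{\tau_m})\le\ell_{b_0}(x_0)\quad\text{almost surely, for all }m.\tag{9}$$

*Its cost.* Bound the cost of the first $T$ stages by the full cost of all blocks that start before $T$. Conditioning at the start of each block and using (8) and (9), we get

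$$S_T(\pi_n,z)\le\bar N\,E\sum_{m:\tau_m<T}\big(\ell_{b_0}(x_0)+2\varepsilon+1_{X\setminus D}(x_{\tau_m})\big).$$

Now condition on the entire sequence of block lengths. The law of $x_0$ is still $z$, the times $\tau_m$ are deterministic, and the actions still come from a policy. For $z\in K$, each summand thus has conditional expectation at most $z(\ell_{b_0})+3\varepsilon$.

Let $H$ be the number of blocks that start before $T$. Wald's identity gives $\bar N\,EH=E\tau_H\le T+N_*$. Therefore

$$S_T(\pi_n,z)\le(T+N_*)\big(z(\ell_{b_0})+3\varepsilon\big)\qquad(z\in K).$$

Since $N_*$ does not depend on $n$, the lemma follows. ∎

*Proof of Theorem 5.1.* (i) The set $\mathcal G$ contains the constant $1$. It is closed under finite minima, because the controller can choose between policies according to the initial belief.

We claim that $\eta g(\cdot,a)\in\mathcal G$ whenever $g\in\mathcal G$ and $a\in A$. Given a compact $K$ and $\varepsilon>0$, choose a compact $K'\subset Z$ with $\eta(K'|z,a')\ge1-\varepsilon$ on $K\times A$. Play $Q_na$, and continue from $z_1$ with a policy satisfying (2) for $g$ on $K'$. For $z\in K$, the cost of $T+1$ stages is at most

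$$1+T\big(\eta g(z,Q_na)+2\varepsilon\big)+C.$$

Since $\eta g(\cdot,Q_na)\to\eta g(\cdot,a)$ uniformly on $K$, the claim follows.

Put $W=\inf_{g\in\mathcal G}g$, a bounded u.s.c. function. Apply the Lindelöf property to the open sets $\{W<s\}=\bigcup_g\{g<s\}$ for rational $s$. This gives a countable subfamily with infimum $W$. Taking finite minima, we obtain $g_m\in\mathcal G$ with $g_m\downarrow W$. By the claim,

$$W(z)\le\lim_m\eta g_m(z,a)=\eta W(z,a).$$

Let $\mu$ be any invariant measure and let $k\ge1$. Lemma 5.3 gives $W(\zeta)\le\int\ell(x,\zeta)\,\zeta(dx)$ for every $\zeta$. By Lemma 5.1(iii), $\mu(W)\le\mu(c)+1/k$. Letting $k\to\infty$ shows that $W$ is a lower function.

Lemma 3.3(i) now gives $W\le V^*$. The reverse inequality follows from the definition of $\mathcal G$. Thus $V^*=W$ is bounded, u.s.c. and attainable on each singleton. Theorem 3.1 with $K=\{z\}$ proves (i).

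(ii) Return to the original topology of $X$. Consider the functions $x\mapsto E_x^\pi\tilde c(x_t,a_t)$, where $t\ge0$ and $\pi$ ranges over policies that do not use the initial belief. Such policies suffice to compute the values at any fixed belief. The difference between the values of such a function at $x$ and $x'$ is at most

$$\sup_a|\tilde c(x,a)-\tilde c(x',a)|+\sup_a\|p(\cdot|x,a)-p(\cdot|x',a)\|_{TV}.$$

Under (c2) these functions are therefore equicontinuous. By Ranga Rao's theorem, the functions $V^*$, $V_n^*$, $J_\beta^*$ and $J^*_{\beta,n}$, over all $n$ and $\beta$, form one equicontinuous family on $\mathcal P(X)$. The limits in (i) are consequently uniform on compact sets.

(iii) With a single cell, no change of topology is needed, and each $\ell(\cdot,\zeta)$ is constant. Lemma 5.3 gives $\sup W\le\ell(x,\zeta)$ for all $(x,\zeta)$. By Lemma 5.1(iii), the constant $\sup W$ is a lower function. Hence $\sup W\le V^*=W$, so $V^*$ is constant. Theorems 4.2(a) and 4.1 give (U). ∎

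## 6. Discussion

Under Assumption 4.1, the obstacle to long-run quantization is an accumulating increase of the optimal average cost along the trajectory. A constant optimal cost rules this out, and minorization is only one way to obtain constancy. For POMDPs satisfying Assumption 5.1, it is enough that quantization preserve the null sets of the hidden transition law, even when the optimal cost depends on the prior.

The results have three limitations. They give no rate of convergence. The necessity statement in Theorem 4.1 concerns the horizon-uniform property (U) on compact spaces, rather than pointwise convergence of values. Finally, when there are several state cells, the average cost policies of Theorem 5.1 are randomized and use memory. We have not shown that stationary quantizers of the belief suffice in that case.

## References

[1] N. Saldi, S. Yüksel, T. Linder, Near optimality of quantized policies in stochastic control under weak continuity conditions, J. Math. Anal. Appl. 435 (2016) 321–337; arXiv:1410.6985.

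[2] N. Saldi, T. Linder, S. Yüksel, *Finite Approximations in Discrete-Time Stochastic Control*, Birkhäuser, 2018.

[3] A. D. Kara, S. Yüksel, Approximations and learning for continuous state and action MDPs under average cost criteria, arXiv:2308.07591.

[4] S. Yüksel, On Borkar and Young relaxed control topologies and continuous dependence of invariant measures on control policy, SIAM J. Control Optim. 62 (2024).

[5] Y. E. Demirci, A. D. Kara, S. Yüksel, Average cost optimality of partially observed MDPs: contraction of nonlinear filters and existence of optimal solutions and approximations, SIAM J. Control Optim. 62 (2024) 2859–2883.

[6] S.-P. Hsu, Coupled projective accessibility for average-cost POMDPs, arXiv:2612.09528.

[7] H. Yu, D. P. Bertsekas, On near optimality of the set of finite-state controllers for average cost POMDP, Math. Oper. Res. 33 (2008) 1–11.

[8] K. Chatterjee, R. Saona, B. Ziliotto, Finite-memory strategies in POMDPs with long-run average objectives, Math. Oper. Res. 47 (2022) 100–119.

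[9] X. Venel, B. Ziliotto, Strong uniform value in gambling houses and partially observable Markov decision processes, SIAM J. Control Optim. 54 (2016) 1983–2008.

[10] J. Renault, X. Venel, Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces, Math. Oper. Res. 42 (2017) 349–376.

[11] S. Gaubert, J. Gunawardena, The Perron–Frobenius theorem for homogeneous, monotone functions, Trans. Amer. Math. Soc. 356 (2004) 4931–4950.

[12] R. Serfozo, Convergence of Lebesgue integrals with varying measures, Sankhyā Ser. A 44 (1982) 380–402.

[13] E. A. Feinberg, Controlled Markov processes with arbitrary numerical criteria, Theory Probab. Appl. 27 (1982) 486–503.

[14] O. Hernández-Lerma, J. B. Lasserre, *Markov Chains and Invariant Probabilities*, Birkhäuser, 2003.

[15] D. P. Bertsekas, S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.

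[16] E. A. Feinberg, P. O. Kasyanov, M. Z. Zgurovsky, Partially observable total-cost Markov decision processes with weakly continuous transition probabilities, Math. Oper. Res. 41 (2016) 656–681.

[17] A. D. Kara, N. Saldi, S. Yüksel, Weak Feller property of non-linear filters, Systems Control Lett. 134 (2019) 104512.

[18] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[19] R. Ranga Rao, Relations between weak and uniform convergence of measures with applications, Ann. Math. Statist. 33 (1962) 659–680.
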